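\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{\bf A Poincar\'e--Bendixson Trichotomy for Three-Dimensional\\
Flows that Contract Volume on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Criteria based on the transverse matrix measure obtain a limit cycle from the contraction of transverse lengths, pointwise or on average. We study what remains true in dimension three when only volume is contracted on average and no cross-section is given. Consider such a $C^2$ vector field, pointing into a compact region of $\R^3$ with connected complement. We prove that the region contains an equilibrium or a periodic orbit, unless the attractor contains a whole branch of the strong stable manifold of almost every point of a non-periodic ergodic measure. We deduce that, for finite $r\geq2$ and any $k$, every member of a $C^r$-generic $k$-parameter family of such fields has an equilibrium or a periodic orbit. Whether a field with neither exists at all is left open.
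\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\ph_t$ be the flow of an autonomous system
\[
\dot x(t)=f(x(t)),\qquad x\in\R^n,
\]
with Jacobian matrix $J(x)$, and let $\Omega$ be a compact forward invariant region without equilibria. For $n=2$, the Poincar\'e--Bendixson theorem provides a periodic orbit in $\Omega$. For $n\geq3$, a further hypothesis is needed.

Contraction theory supplies one. Let $\mathcal E_1\geq\dots\geq\mathcal E_{n-1}$ be the eigenvalues of the quadratic form $\langle J(x)v,v\rangle$ on $f(x)^\perp$. If the transverse matrix measure $\mu^\perp=\mathcal E_1$ is negative on $\Omega$, there is an attracting limit cycle \cite{Borg,MS,GHK}. Jerray and Fribourg \cite{JF} let $\mu^\perp$ change sign and ask only that it be negative on average. They synchronize nearby solutions with an Euler trajectory, check that a transverse disc returns into itself, and apply Brouwer's theorem.

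Here we take $n=3$, keep the averaging, and replace $\mathcal E_1$ by $\mathcal E_1+\mathcal E_2$. Since $\operatorname{tr}J=\mathcal E_1+\mathcal E_2+\frac d{dt}\log|f|$, the hypothesis becomes: for some $T_0>0$,
\begin{equation}\label{eq:D}
\int_0^{T_0}\operatorname{tr}J(\ph_tx)\,dt<0\qquad\text{for all }x\in\Omega .
\end{equation}
This is the averaged form of $3$-contraction \cite{WKM,MP}, and it holds whenever $\operatorname{div}f<0$. It allows chaos, so no attracting cycle can be expected. The question is whether some periodic orbit must exist, for instance when $\Omega$ is a solid torus.

There is in general no return map to which a fixed point theorem could be applied. Fuller \cite{Fuller} showed that a flow entering a solid torus need not have a periodic orbit going around it, and the blue sky catastrophe \cite{TS} shows how such an orbit can disappear in a dissipative system. Without \eqref{eq:D}, a Kuperberg plug \cite{Kup} removes all periodic orbits. Smooth plugs can now even preserve volume \cite{GMPR}. The positive results known to us use a cone condition \cite{Smith}, a dominated splitting \cite{ARH}, or a cross-section or cyclic arrangement of blocks \cite{MMM,MSW}. We assume none of these.

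The closest earlier work is that of Crovisier and Pujals \cite{CP} on dissipative diffeomorphisms of the disc. They assume that typical stable manifolds leave the attractor, a property now called \emph{mild dissipation} \cite{CPT}. They use these curves to cut the disc into a tree and find periodic points near every invariant measure. We borrow this idea, but it does not apply directly to a flow, whose return maps to a local section may be discontinuous and have unbounded times. To obtain continuous returns we use a combinatorial version of the synchronization of \cite{GHK,JF}, and to conclude we use linking numbers.

For $C^2$ fields that satisfy \eqref{eq:D} and point into a compact region $\Omega\subset\R^3$ with connected complement, our results are the following.
\begin{itemize}
\item There is an equilibrium or a periodic orbit in $\Omega$, or else mild dissipation fails for a non-periodic ergodic measure with two zero Lyapunov exponents (Theorem~\ref{th:main}).
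\item Fields with neither an equilibrium nor a periodic orbit have infinite codimension, in the sense that $C^r$-generic $k$-parameter families contain none of them, for $2\leq r<\infty$ and every $k$ (Theorem~\ref{th:generic}).
\item The first statement fails if the complement is disconnected, if the contraction is not strict, or in dimension four (Examples~\ref{ex:1} and~\ref{ex:2}).
\end{itemize}

\subsection*{Plan of the paper}
Section~\ref{sec:prelim} collects the ergodic theory that we use. Section~\ref{sec:exist} proves the trichotomy, and Section~\ref{sec:generic} treats generic families. Section~\ref{sec:final} states what remains open.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\Omega\subset\R^3$ is a nonempty compact region with smooth boundary. The field $f$ is $C^2$, points strictly into $\Omega$ along $\partial\Omega$, and satisfies \eqref{eq:D}. We extend it to $\R^3$ with compact support. The \emph{attractor} is $A=\bigcap_{t\geq0}\ph_t(\Omega)$. By Liouville's formula there is $c>0$ with
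\begin{equation}\label{eq:vol}
|\det D\ph_t(x)|\leq Ce^{-ct}\qquad(x\in\Omega,\ t\geq0).
\end{equation}
The letter $C$ denotes constants that may change from line to line. An \emph{ergodic measure} is an ergodic invariant probability measure on $A$. A \emph{continuum} is a compact connected set. We call $f$ \emph{aperiodic} if $\Omega$ contains neither an equilibrium nor a periodic orbit.

We use three known results.
\begin{itemize}
\item[(K1)] (Katok \cite{Katok}; Lian and Young \cite{LY} for flows.) If $A$ contains no equilibrium and some ergodic measure has only one zero Lyapunov exponent, counted with multiplicity, then $\Omega$ contains a periodic orbit.
\item[(K2)] (Pesin theory \cite{Ruelle,BP}.) Let an ergodic measure $\nu$ have exponents $0,0,-c_\nu$ with $c_\nu>0$. For $\nu$-a.e.\ $z$, the set $W^s(z)$ of points $y$ such that $|\ph_ty-\ph_tz|\to0$ exponentially is an injectively immersed $C^1$ line. Unit tangent vectors to a compact arc of $W^s(z)$ have images of norm at most $Ce^{-(c_\nu-\alpha)t}$, for any $\alpha>0$ and with $C$ depending on the arc and on $\alpha$. On compact sets of measure close to $1$, the local stable arcs depend continuously on $z$ in the $C^1$ topology.
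\item[(K3)] (Schreiber \cite{Schreiber}.) If no ergodic measure has a positive exponent, then for every $\alpha>0$
\begin{equation}\label{eq:sub}
\|D\ph_t(x)\|\leq C_\alpha e^{\alpha t}\qquad(x\in\Omega,\ t\geq0).
\end{equation}
\end{itemize}
The two components of the line $W^s(z)$ minus $z$ are its \emph{branches}.

Suppose for the rest of this section that $f$ is aperiodic. The exponents of an ergodic measure have sum at most $-c$. One of them is zero, and by (K1) so is a second one. Thus (K2) applies to every ergodic measure, with $c_\nu\geq c$, and \eqref{eq:sub} holds.

A \emph{section} is an open piece of a plane transverse to $f$. A \emph{holonomy} is a map $x\mapsto\ph_{\tau(x)}x$ between subsets of sections, with $\tau$ continuous. Locally it is the restriction of a $C^1$ diffeomorphism. An ergodic measure $\nu$ induces a \emph{flux} measure $\bar\nu$ on sections, which is preserved by injective holonomies. Almost every orbit crosses a given relatively compact Borel subset $E$ of a section with frequency $\bar\nu(E)$.

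The \emph{leaf} of a point $z$ as in (K2) is $\bigcup_{t\in\R}\ph_tW^s(z)$. The field $f$ is nowhere tangent to $W^s(z)$, since it is not contracted. An orbit meets $W^s(z)$ at most once, since otherwise the $\omega$-limit points of $z$ would be periodic. So a leaf is an injectively immersed copy of $W^s(z)\times\R$, and we give it this topology. Two leaves are equal or disjoint.

A \emph{leaf arc} is a connected subset of a leaf that lies in a section. A leaf meets a section along a one-dimensional submanifold transverse to the orbits, whose components are therefore graphs over intervals of $W^s(z)$. Consequently:
\begin{itemize}
\item[(L)] An orbit meets a leaf arc at most once. Two leaf arcs passing through a common point coincide near it. Holonomies send leaf arcs to leaf arcs.
\end{itemize}
By (L) and Poincar\'e recurrence, leaf arcs have zero flux.

\section{Proof of existence of a periodic orbit}\label{sec:exist}
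Up to Theorem~\ref{th:main} we work under the following hypothesis, which will turn out to be contradictory.
\begin{itemize}
\item[(H)] The field $f$ is aperiodic, $\R^3\setminus\Omega$ is connected, and for every ergodic measure and almost every $z$ neither branch of $W^s(z)$ is contained in $A$.
\end{itemize}
We first find a continuum of orbits that stay synchronized forever. We then show that its return maps cannot push two stable curves towards each other. Finally we show that linking numbers make this impossible.

\subsection*{Boxes and walls}
\begin{proposition}\label{p:box}
For every ergodic measure $\nu$ there are a closed topological rectangle $R\subset\operatorname{int}\Omega$, lying in a section contained in a plane $\{x_1=\mathrm{const}\}$, and a compact set $P\subset R\cap A$ with $\bar\nu(P)>0$, such that in suitable coordinates $(u,v)$:
\begin{itemize}
\item each $y\in P$ lies on a leaf arc $G_y=\{u=\chi_y(v),\ v_-\leq v\leq v_+\}$, which depends continuously on $y$ and is the projection along the flow of a neighbourhood of $y$ in $W^s(y)$ of size bounded below;
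\item two graphs $G_y$ are equal or disjoint, and $R$ is the region between the two extreme ones;
\item the top and the bottom $R\cap\{v=v_\pm\}$ are disjoint from $A$.
\end{itemize}
\end{proposition}
\begin{proof}
For almost every $z$, both branches contain points outside $A$ arbitrarily close to $z$ along $W^s(z)$. Otherwise, for some $\rho>0$, the set of $z$ with a branch whose initial arc of length $\rho$ lies in $A$ would have positive measure. Almost every orbit visits this set at arbitrarily large times, and compact stable arcs shrink. Pulling back would give a whole branch in $A$, contrary to (H).

The first component of $f$ does not vanish identically on $\operatorname{supp}\nu$. Otherwise each orbit in $\operatorname{supp}\nu$ would lie in a plane, and the planar Poincar\'e--Bendixson theorem would give a periodic orbit. By (K2) and Fubini's theorem, some section in a plane $\{x_1=\mathrm{const}\}$ contains a compact set $P\subset A$ of positive flux on which the local stable arcs vary continuously. Project these arcs into the section along the flow.

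Choose $y_0$ in the support of $\bar\nu|_P$ with the property of the first paragraph. Write its arc as a graph over $v$, and choose $v_-<v(y_0)<v_+$ at which this graph is outside $A$. Now replace $P$ by a small compact neighbourhood of $y_0$ in $P$. The graphs are equal or disjoint by (L).
\end{proof}

Fix such a \emph{box} $R$ for each ergodic measure. A box may be slid along the flow into any nearby parallel plane.

\begin{definition}
For $p\in R$, let
\[
\theta(p)=\bar\nu\{y\in P: G_y\text{ lies to the left of }p\}/\bar\nu(P).
\]
The \emph{depth} of $p$ is $\min(\theta(p),1-\theta(p))$, and $p$ is \emph{central} if its depth exceeds $1/3$. Call $y\in P$ \emph{simple} if $G_y$ is a whole level set of $\theta$. A \emph{wall} is a graph $G_y$ of positive depth, where $y$ is simple and its forward orbit passes infinitely often through simple central points of $P$. A \emph{strip} is the closed region between two walls. A leaf is \emph{regular} if it contains a wall of some box.
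\end{definition}

Since the graphs have zero flux, $\theta$ is continuous and is uniformly distributed on $P$. All but countably many of its level sets are single graphs. Ergodicity therefore gives:
\begin{itemize}
\item[(W1)] The set $\theta^{-1}(s)$ is a wall for almost every $s$. Hence every wall is a limit of walls from both sides, $\bar\nu$-a.e.\ point of $P$ lies on a wall, and $\nu$-a.e.\ point lies in a regular leaf.
\end{itemize}
Since compact stable arcs shrink, we also have:
\begin{itemize}
\item[(W2)] A compact leaf arc in a regular leaf is sent into the interiors of central walls of the corresponding box by holonomies with arbitrarily large times. By (L), these holonomies extend to embeddings of neighbourhoods of the arc.
\end{itemize}

The $\omega$-limit set of any point of $\Omega$ supports an ergodic measure, so its orbit crosses the central part of some box. By compactness there are finitely many boxes $R_i$ and a time $T$ such that every orbit in $\Omega$ meets a central point of $\Sigma=\bigcup_iR_i$ in each time interval $(t,t+T]$. After sliding, we may assume that the $R_i$ lie in distinct planes. Choose $t_0\in(0,T]$ less than the time between any two crossings of $\Sigma$.

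Choose $N$ such that $\Omega'=\ph_N(\Omega)$ misses the tops and bottoms of all the $R_i$. Put
\[
\Sigma'=\Sigma\cap\Omega',\qquad \Theta=\theta+2i\ \text{ on }R_i,\qquad \eps_0=t_0/(100T).
\]
Call a strip $Q\subset R_i$ \emph{admissible} if there is a holonomy $g$, with positive times, from $Q$ into the central part of $R_i\cap\Omega'$. By (W2), every sufficiently thin strip around a wall is admissible.

\subsection*{Synchronization}
\begin{definition}
A \emph{visit} of $x\in\Sigma'$ is a time $t\geq0$ with $\ph_tx\in\Sigma$. Its depth is that of $\ph_tx$. For $0<\eta<1$, an \emph{$\eta$-matching} from $x$ to $x'$ is an increasing bijection $\sigma$ from a set of visits of $x$ to a set of visits of $x'$ such that:
\begin{itemize}
\item $\sigma(0)=0$, and both sets contain all visits of depth greater than $\eta$;
\item $|\Theta(\ph_tx)-\Theta(\ph_{\sigma(t)}x')|\leq\eta$ wherever $\sigma$ is defined.
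\end{itemize}
Let $d(x,x')$ be the infimum of the $\eta$ for which an $\eta$-matching exists, or $1$ if there is none.
\end{definition}

Matchings can be inverted and composed, so $d$ is a pseudometric on $\Sigma'$. In a \emph{matching up to time $n$}, the two sets need only contain the visits of depth greater than $\eta$ that occur before time $n$.

\begin{proposition}\label{p:match}
Let $\eta\leq3\eps_0$.
\begin{itemize}
\item[(a)] Every $\eta$-matching satisfies $\sigma(t)\leq T(1+t/t_0)$.
\item[(b)] Suppose that $x_j\to x$ and $x_j'\to x'$, and that there are $\eta$-matchings from $x_j$ to $x_j'$ up to times tending to infinity. Then a subsequence converges to an $\eta$-matching from $x$ to $x'$.
\item[(c)] Let $s$ be a visit of $x$, let $\sigma$ be an $\eta$-matching from $x$ to $\ph_sx$, and let $t$ be a visit of $x$ of depth greater than $1/4$. If $s=0$, then $\sigma(t)=t$. If $s>0$ and $x$ is central, then $s+\sigma(t)>t$.
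\end{itemize}
\end{proposition}
\begin{proof}
(a) Each interval $(jT,(j+1)T]\subset[0,\sigma(t)]$ contains a central visit of $x'$. These visits are matched with distinct visits of $x$ in $(0,t]$, of which there are at most $t/t_0$. The same proof applies to a matching up to a time greater than $T(1+t/t_0)$.

(b) The graphs of the matchings are $t_0$-separated subsets of $\R^2$, so a subsequence converges locally. The limit is the graph of an increasing bijection between sets of visits, which fixes $0$ and moves $\Theta$ by at most $\eta$. A visit $t>0$ of $x$ of depth greater than $\eta$ takes place in the interior of a box, so it is a limit of such visits of $x_j$. Their partners are bounded by (a), so $t$ is in the domain of the limit. The same argument applies to $x'$.

(c) The map $\tilde\sigma=s+\sigma$ is an increasing partial self-map of the visits of $x$. From a visit of depth greater than $1/4$ it can be iterated more than $2T/t_0$ times, because each step changes the depth by at most $3\eps_0$. Unless this visit is fixed, its iterates are strictly monotone, so they cannot stay in an interval of length $T$.

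Let $t_1<t\leq t_1+T$ be visits in the domain of $\tilde\sigma$, with $t$ of depth greater than $1/4$. If $\tilde\sigma(t_1)\geq t_1$ and $\tilde\sigma(t)<t$, the iterates of $t$ stay in $(t_1,t]$, which is impossible. By induction from $t_1=0$, we get $\tilde\sigma(t)\geq t$ for all visits of depth greater than $1/4$. If $s=0$, applying this to $\sigma^{-1}$ gives equality. If $t_1$ also has depth greater than $1/4$, then $\tilde\sigma(t_1)>t_1$ and $\tilde\sigma(t)=t$ are incompatible, since the iterates of $t_1$ would stay in $[t_1,t)$. For $s>0$ the strict inequality follows by the same induction.
\end{proof}

Let $B\subset\Sigma'$ be a set of central points with $d$-diameter less than $\eps_0$, and let $t$ be a central visit of some $x_0\in B$. For $x\in B$, let $\tau(x)$ be the partner of $t$ under an $\eps_0$-matching from $x_0$ to $x$. We call $h(x)=\ph_{\tau(x)}x$ a \emph{return} of $B$.

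\begin{proposition}\label{p:return}
A return is well defined. It is an injective holonomy with bounded times, and $d(hx,hx')\leq d(x,x')$. Each central visit of each point of $B$ belongs to exactly one return. There are countably many returns, and they occur in the same order at all points of $B$.
\end{proposition}
\begin{proof}
The composition of $\eps_0$-matchings around a triangle $x_0,x,x'$ is a $3\eps_0$-matching of a point with itself. By Proposition~\ref{p:match}(c), it fixes the visits of depth greater than $1/4$. So $\tau$ does not depend on the matchings chosen, and every $\eps_0$-matching from $x$ to $x'$ sends $\tau(x)$ to $\tau(x')$. This gives the last two assertions. Restricting a matching to the later visits gives $d(hx,hx')\leq d(x,x')$.

The function $\tau$ is bounded by Proposition~\ref{p:match}(a). It is continuous by (b) and uniqueness. Finally, if $h(x)=h(x')$ with $x'=\ph_sx$ and $s>0$, then $s+\tau(x')=\tau(x)$, contrary to (c).
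\end{proof}

Let $\gamma:[0,1]\to\Sigma'$ be a path of central points. A \emph{sheet} is a continuous function $\tau$ on a subinterval of $[0,1]$ such that $\tau(a)$ is a visit of $\gamma(a)$. We say that $\gamma$ \emph{$\eta$-spreads by time $n$} if $\Theta(\ph_{\tau(a)}\gamma(a))$ oscillates by at least $\eta$ along some sheet with $\tau\leq n$.

\begin{proposition}\label{p:sheet}
Let $\eta\leq\eps_0$, and suppose that $\gamma_n$ does not $\eta$-spread by time $n$. If $x$ and $x'$ are limits of points of $\gamma_n$ along a common subsequence, then $d(x,x')\leq\eta$. Moreover, every leaf arc of central points of $\Sigma'$ has $d$-diameter $0$.
\end{proposition}
\begin{proof}
Let $t<n$ be a visit of $\gamma_n(a)$ of depth greater than $\eta$. By transversality it extends to a sheet. As long as its values are at most $n$, this sheet cannot reach the sides of its box, since $\gamma_n$ does not spread. It cannot reach the top or bottom, which miss $\Omega'$. Distinct sheets stay $t_0$ apart, and $\tau\equiv0$ is a sheet. So our sheet extends to $[0,1]$ unless it reaches the value $n$.

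Suppose that it does so, first at $a'$. The point $\gamma_n(a')$ has at least $n/T-1$ central visits before time $n$. Their sheets lie below ours, so they continue back to $a$. Hence $t\geq t_0(n/T-1)$. It follows that the sheets defined on all of $[0,1]$ give an $\eta$-matching up to time $t_0(n/T-1)$ between any two points of $\gamma_n$. Now apply Proposition~\ref{p:match}(b).

The function $\Theta$ is constant on each leaf arc in $\Sigma$. Otherwise the arc would meet a wall and, by (L), be contained in it. So a path in a leaf arc never spreads, which proves the last assertion.
\end{proof}

We now fix the scale. The open set $\R^3\setminus\Omega'=\ph_N(\R^3\setminus\Omega)$ is connected. In it we can join the top of each $R_i$ to its bottom by a polygonal arc $\Gamma_i$ that meets the plane of $R_i$ in finitely many points. Choose a strip $S_i\subset R_i\cap\{0.5<\theta<0.6\}$ that contains none of these points. Then fix $\eps>0$ such that $4\eps<\eps_0$ and each interval $\theta(S_i)$ is longer than $12\eps$.

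\begin{proposition}\label{p:K}
Some box $R_i$ contains a continuum $K\subset\Sigma'$ of central points that has $d$-diameter at most $\eps$ and positive flux for the measure of $R_i$.
\end{proposition}
\begin{proof}
Choose finitely many admissible strips, called test strips, such that in each box every $\theta$-interval of length $\eps$ contains two disjoint ones. A path \emph{crosses} a strip if it lies in the strip and joins its two walls.

Suppose that for some $n$, and for every $C^1$ path $\gamma$ crossing a test strip, the path $g\circ\gamma$ $\eps$-spreads by time $n$. Then every such $\gamma$ has two disjoint subpaths that are carried along the flow, in times at most some fixed $T_1$, onto $C^1$ paths crossing test strips. By iteration, one fixed path has $2^j$ disjoint subpaths that are carried, in times at most $jT_1$, onto paths of length bounded below. By \eqref{eq:sub}, this transport multiplies lengths by at most $CC_\alpha e^{\alpha jT_1}$. For $\alpha T_1<\log2$ and $j$ large this is absurd.

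So some test strip $Q$ is crossed by paths $\gamma_n$ such that $g\circ\gamma_n$ does not $\eps$-spread by time $n$. Let $K_0$ be a Hausdorff limit of a subsequence. It is a continuum that meets every graph $G_y\subset Q$. Take
\[
K=g\Bigl(K_0\cup\bigcup_{y\in P\cap Q}G_y\Bigr).
\]
Its $d$-diameter is at most $\eps$ by Proposition~\ref{p:sheet}, and it contains $g(P\cap Q)$, which has positive flux.
\end{proof}

From now on $R,P,\nu,\Gamma,S$ refer to this box, and $U$ is the interior of $R$ in its plane. Call the images of $K$ under its returns \emph{pieces}. By Proposition~\ref{p:return}, each piece is a continuum with $d$-diameter at most $\eps$ and flux $\bar\nu(K)$.

Almost every point of $K$ visits $P\cap\{0.4<\theta<0.5\}$. There are countably many pieces, so one of them meets this set in positive flux, and hence in two points with different values of $\theta$. Between these values choose an admissible strip $R^*$ such that
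\[
\bar\nu(R^*)<\bar\nu(K).
\]
Let $g$ be its holonomy and let $W_-,W_+$ be its left and right walls. We may assume that $W_-$ misses $\Gamma$. Let $Y$ be the union of the closure of $R^*\cap\bigcup_{t\geq0}\ph_t(K)$ with two compact subarcs of $W_\pm\cap U$ containing $W_\pm\cap\Omega'$. Then $Y$ is a compact subset of $U$.

Every point of $R^*\cap\bigcup_{t\geq0}\ph_t(K)$ lies in a piece, and no piece is contained in $R^*$. So each component of the intersection of a piece with $R^*$ meets $W_-$ or $W_+$. By the choice of $R^*$, some component meets both. Thus \emph{$Y$ is a continuum}.

On such a component, $g$ coincides with a return of the piece, because two holonomies into $\Sigma$ that agree at a point of a connected set agree on it. So the image of the component under $g$ has $d$-diameter at most $\eps$. The sets $g(W_\pm)$ have $d$-diameter $0$. Hence $Y$ is contained in
\[
B=\{x\in R^*:\ d(gx,g(W_-))\leq2\eps\},
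\]
which is closed by Proposition~\ref{p:match}(b). The set $g(B)$ has $d$-diameter at most $4\eps$. The maps $H=h\circ g$, where $h$ is a return of $g(B)$, will be called \emph{returns of $B$}. They are continuous on $B$, and they account for all central visits of each $x\in B$ after $g(x)$. By continuity and the definition of $Y$,
\begin{equation}\label{eq:inv}
\text{if $x\in Y$ and $x$, $H(x)$ lie strictly between $W_-$ and $W_+$, then $H(x)\in Y$.}
\end{equation}

\subsection*{Returns cannot trap a strip}
A \emph{cut} is a component, in the leaf topology, of the intersection of a regular leaf with $U$ that meets $R^*$. By (L), cuts are pairwise disjoint and lie in $R^*$. The walls in $R^*$, without their ends, are cuts. By Proposition~\ref{p:sheet}, a cut that meets $Y$ is contained in $B$.

\begin{proposition}\label{p:cut}
Let $H$ be a return of $B$ with values in $R$, and hence in $U$.
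\begin{itemize}
\item[(a)] A cut is the interior of a compact arc with both ends on $\partial U$. It therefore divides $U$ into two open \emph{sides}.
\item[(b)] If $x,x'\in Y$ and a cut $Z$ separates $H(x)$ from $H(x')$, then some cut $Z'$ with $H(Z')\subset Z$ separates $x$ from $x'$.
\item[(c)] If $x\in Y\setminus(W_-\cup W_+)$ lies in a regular leaf, then some cut separates $x$ from $H(x)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) We show that every leaf arc $V\subset R^*$ in a regular leaf is relatively compact in that leaf. Add to the $R_i$ a box, slid into a new plane, that has a wall in this leaf. Propositions \ref{p:match}--\ref{p:sheet} apply to the enlarged system, with a smaller region $\Omega''$ in place of $\Omega'$.

The set $g(V)$ has $d$-diameter $0$. By Proposition~\ref{p:match}(a), a sufficiently late return $h$ of the original system sends it into $\Omega''$. The leaf arc $hg(V)$ has diameter $0$ for the enlarged system. By (W2), one of its points visits a central wall $W$. The corresponding return sends $hg(V)$ to a leaf arc in the box of $W$ that meets $W$, hence into $W$. All these holonomies have bounded times, so $V\subset\ph_{[-t,0]}(W)$ for some $t$. This set is compact in the leaf. The closure of a cut is thus a compact arc with ends on $\partial U$, and the Jordan curve theorem applies.

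(b) For a cut $V$, let $s_V:U\setminus V\to\Z/2$ indicate the side. Near each point of the compact set $Y\cap H^{-1}(Z)$, the map $H$ extends to a diffeomorphism, under which the preimage of $Z$ is part of a single cut. So this set is covered by finitely many cuts $Z_j$ meeting it, and $H(Z_j)\subset Z$ by (L). Near such a point, crossing $Z_j$ corresponds to crossing $Z$. Therefore $s_Z\circ H+\sum_js_{Z_j}$ extends to a locally constant function on $Y$. As $Y$ is connected, this function is constant. Hence $s_{Z_j}(x)\neq s_{Z_j}(x')$ for some $j$.

(c) By the proof of (a), the maximal leaf arc in $R^*$ through $x$ is compact. It misses $W_\pm$ by (L). Extend it slightly to a compact leaf arc $V$ whose ends lie outside $R$. By (L), $H(x)\notin V$. Use (W2) to send $V$ into a wall, and pull back a thin rectangle bounded by two nearby walls. This gives a Jordan curve that encloses $x$ but not $H(x)$, and whose intersection with $U$ is a union of cuts. Only finitely many of these cuts meet a given path in $U$ from $x$ to $H(x)$. The sum of their functions $s_Z$ changes along the path exactly when the Jordan curve is crossed. So one of them separates $x$ from $H(x)$.
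\end{proof}

The next proof adapts the classical fixed point argument for trees.

\begin{proposition}\label{p:trap}
Let $V_1,V_2$ be walls strictly between $W_-$ and $W_+$, with $V_1$ to the left of $V_2$. Let $H$ be a return of $B$ with values in $R$. If $H(V_1)$ lies to the right of $V_1$, then $H(V_2)$ lies to the right of $V_2$.
\end{proposition}
\begin{proof}
If a cut $Z$ meets $Y$, then $H(Z)$ is connected, and it is disjoint from $Z$ by (L). Call the side containing $H(Z)$ the \emph{front} of $Z$, and the other side its \emph{back}. Suppose that the statement fails, so that the fronts of $V_1$ and $V_2$ face each other. Let $E$ be the strip between them, and put
\[
X=\{x\in Y\cap E:\text{ no cut separates $x$ from }H(x)\}.
\]
This set is compact.

\emph{Claim: for each $x\in(Y\cap E)\setminus X$ there is a cut in $E$ that meets $Y$, with $x$ in its back and $H(x)$ in its front.}

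First, some cut $Z\subset E$ meeting $Y$ separates $x$ from $H(x)$. If $H(x)\notin E$, take $V_1$ or $V_2$. If $H(x)\in E$, then $H(x)\in Y$ by \eqref{eq:inv}. In that case any separating cut meets the connected sets $Y$ and $E\cap U$, so it will do.

If $H(x)$ is in the front of $Z$, we are done. Otherwise pick $z\in Z\cap Y$. Then $Z$ separates $H(x)$ from $H(z)$. By Proposition~\ref{p:cut}(b), a cut $Z'$ with $H(Z')\subset Z$ separates $x$ from $z$. This cut meets $Y$ and lies in $E$. Its front contains $Z$, so $x$ is in its back. Also $Z'$ lies on the same side of $Z$ as $x$. Hence the other side of $Z$, which contains $H(x)$, lies in the front of $Z'$. This proves the claim.

Suppose that $X$ is empty. The property in the claim is open in $x$, so finitely many cuts $Z_j$ serve for all of $Y\cap E$. Given $Z_j$, pick $x\in Z_j\cap Y$ and a cut $Z_l$ that serves for $x$. Then $Z_j$ lies in the back of $Z_l$. The union of $Z_l$ and its front is connected, misses $Z_j$, and contains $H(x)$. So it lies in the front of $Z_j$. Thus each of finitely many fronts strictly contains another one, which is absurd. Hence $X\neq\emptyset$.

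Let $x\in X$. No wall in $R^*$ separates $x$ from $H(x)$, so $\theta(Hx)=\theta(x)$. By \eqref{eq:inv}, $H(x)\in Y\cap E$. By Proposition~\ref{p:cut}(b), no cut separates $H(x)$ from $H^2(x)$. Therefore $H(X)\subset X$.

The orbit segments from $x$ to $H(x)$, for $x\in X$, then form a nonempty compact forward invariant set. This set carries an ergodic measure, so by (W1) it meets a regular leaf. Leaves are invariant, so $X$ meets a regular leaf too. This contradicts Proposition~\ref{p:cut}(c).
\end{proof}

\subsection*{The trichotomy}
\begin{theorem}\label{th:main}
Let $\Omega\subset\R^3$ be a nonempty compact region with smooth boundary and connected complement. Let $f$ be a $C^2$ vector field that points strictly into $\Omega$ and satisfies \eqref{eq:D}. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $\Omega$ contains an equilibrium;
\item[(ii)] $\Omega$ contains a periodic orbit;
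\item[(iii)] there is an ergodic measure $\nu$, not carried by a single orbit, with two zero exponents and a negative one, such that for $\nu$-a.e.\ $z$ a whole branch of $W^s(z)$ is contained in the attractor $A$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that all three fail. Having a branch in $A$ is a property invariant under the flow, so (H) holds by ergodicity. We use the objects constructed above.

Close up $W_-$ into a loop $\Lambda$, using $\Gamma$ and parts of the top and bottom of $R$. Then $\Lambda\cap\Omega'\subset W_-$, and $\Lambda$ misses the simply connected set $S\cap U$. Choose a continuous map $\psi:\R^3\setminus\Lambda\to\R/\Z$ whose degree along any loop is the linking number of that loop with $\Lambda$. Near $W_-\cap\Omega'$ there are flow box coordinates in which $W_-$ is an axis and the orbits are parallel lines. After a homotopy, $\psi$ is the polar angle there. The increment of $\psi$ along orbit segments in $\Omega'\setminus W_-$ of duration at most $1$ is then bounded. So the ergodic theorem applies to these increments.

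As $\bar\nu(K)>0$, there is an orbit through $K$ with the following properties. It misses $W_-$. The increment of $\psi$ along it has a time average. It crosses $\theta^{-1}(I)\subset R$ with frequency $\bar\nu(\theta^{-1}(I))$ for each interval $I$ with rational ends, and hence also for intervals bounded by walls, since walls have zero flux. Finally, it passes infinitely often through walls in every open $\theta$-interval.

On the forward part of this orbit choose a point $y$, and two much later points $y^-,y^+$, all lying on walls strictly between $W_-$ and $W_+$, with
\[
\theta(y^-)<\theta(y)<\theta(y^+).
\]
These three points belong to $Y$, and $g(y^\pm)$ come after $g(y)$ on the orbit. For $p\in\Sigma$, write $[p>q]=1$ if $p\in R$ and $\theta(p)>\theta(q)$, and $[p>q]=0$ otherwise.

The orbit visits the middle third of $S$, measured by $\theta$, at arbitrarily large times. By the choice of $\eps$, the corresponding returns send all of $Y$ into $S\cap U$. Fix one such return $H'$, and let $H''$ range over the later ones. For $x\in Y$, close up the orbit segment from $H'(x)$ to $H''(x)$ by a path in $S\cap U$. Let $\ell(x)$ be the linking number of this loop with $\Lambda$. It is defined and locally constant wherever the segment misses $W_-$.

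Every visit near $W_-$ is central and so belongs to a return $H$. Orient $\Lambda$ so that $\ell$ increases by $1$ when $H(x)$ passes from the left of $W_-$ to its right. Then
\[
\ell(x)-\sum_H[Hx>W_-]
\]
extends to a locally constant function on $Y$, where the sum runs over the finitely many returns between $H'$ and $H''$. Since $Y$ is connected, this function takes the same value at $y$, $y^-$ and $y^+$.

Let $F(t)$ be the increment of $\psi$ along $\ph_{[0,t]}(y)$, minus the number of visits of this segment to $R\cap\{\theta(W_-)<\theta\leq\theta(y)\}$. By the choice of the orbit,
\begin{equation}\label{eq:F}
F(t)=at+o(t)\qquad\text{for some }a\in\R .
\end{equation}
Let $t$ and $t^\pm$ be the times at which the orbit of $y$ reaches $H''(y)$ and $H''(y^\pm)$. Parts (a) and (c) of Proposition~\ref{p:match} give
\begin{equation}\label{eq:times}
t<t^\pm\leq Ct .
\end{equation}
The map $\psi$ has a real lift on $S\cap U$, which is bounded on $S\cap\Omega'$. The equality found above therefore reads
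\begin{align*}
F(t^+)-F(t)&=\sum_H\bigl([Hy^+>y]-[Hy>y]\bigr)+O(1),\\
F(t)-F(t^-)&=\sum_H\bigl([Hy>y]-[Hy^->y]\bigr)+O(1),
\end{align*}
with $O(1)$ independent of $H''$.

By Proposition~\ref{p:trap}, every return satisfies
\[
[Hy^->y^-]\leq[Hy>y]\leq[Hy^+>y^+].
\]
So the first sum is at least the number of $H$ for which $Hy^+$ lies between the walls of $y$ and $y^+$. The second is at least the number of $H$ for which $Hy^-$ lies between the walls of $y^-$ and $y$. Both strips are visited with positive frequency, so both sums are at least $bt$ for some $b>0$ and all large $t$. With \eqref{eq:F} and \eqref{eq:times} we obtain
\[
a(t^+-t)\geq bt-o(t),\qquad -a(t^--t)\geq bt-o(t).
\]
Since $t^\pm>t$, the first inequality gives $a>0$ and the second gives $a<0$. This is a contradiction.
\end{proof}

\begin{remark}
Alternative (iii) is excluded by the flow version of mild dissipation \cite{CP,CPT}. So a mildly dissipative field without zeros that points into a solid torus has a periodic orbit. Moreover, for an aperiodic field each leaf has measure zero, so (iii) places uncountably many disjoint surfaces in $A$. Hence, under the hypotheses of Theorem~\ref{th:main}, (i) or (ii) holds whenever $A$ has $\sigma$-finite two-dimensional Hausdorff measure.
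\end{remark}

\begin{example}\label{ex:1}
Let $\Omega\cong\mathbb T^2\times[-1,1]$ be a shell around a torus of revolution, with
\[
\dot\vartheta_1=1,\qquad\dot\vartheta_2=\sqrt2,\qquad\dot w=-w .
\]
Then \eqref{eq:D} holds, the field is aperiodic, and the strong stable manifolds are transverse to $A=\{w=0\}$. So the connectedness of the complement cannot be dropped.
\end{example}

\begin{example}\label{ex:2}
On the solid torus $\{(\vartheta,w)\in S^1\times\R^2:|w|\leq1\}$ take $\dot\vartheta=1$ and $\dot w=-a(\vartheta,w)w$, where $a\geq0$ is a smooth nondecreasing function of $|w|$ that vanishes exactly on a small box around a point of the core. In this box insert a smooth volume-preserving aperiodic plug that traps the core \cite[Remark 1.2]{GMPR}. The new field is aperiodic and does not expand a smooth volume form, so the integrals in \eqref{eq:D} are bounded above uniformly in $T_0$. All ergodic measures lie in the plug and have exponents of sum zero. So (i)--(iii) all fail, and the contraction must be strict. Adding the equation $\dot z=-z$ gives an aperiodic system in dimension four that satisfies \eqref{eq:D} and whose strong stable manifolds leave the attractor.
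\end{example}

\section{Periodic orbits in generic families}\label{sec:generic}
Let $\Omega$ be as in Theorem~\ref{th:main}, and fix integers $r\geq2$ and $k\geq0$. Let $\mathcal X$ be the open set of $C^r$ fields on $\Omega$ that point strictly inward and satisfy \eqref{eq:D}. A \emph{family} is a $C^r$ map $(\lambda,x)\mapsto f_\lambda(x)$ on $[0,1]^k\times\Omega$ with all $f_\lambda\in\mathcal X$. Families form an open subset of a Banach space. We write $\ph^f_t$ and $A_f$ for the flow and attractor of $f$, and $\|\cdot\|_0$ for the sup norm. The notation introduced in Section~\ref{sec:exist} is no longer in force.

We first cover the aperiodic fields by countably many closed sets. Let $f_0\in\mathcal X$ be aperiodic. Choose $c\in(0,1]$ and $L\geq1$ such that all fields near $f_0$ are $L$-Lipschitz and satisfy \eqref{eq:vol} uniformly. Put
\[
\beta=\frac cL,\qquad \alpha=\frac{c\beta^2}{100(2r+1)},\qquad\kappa=\frac{6\alpha}c .
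\]
By \eqref{eq:sub}, there is $t>0$ such that $\|D\ph^{f_0}_t\|<e^{\alpha t}$ on $\Omega$, and this is an open condition. So on a ball $\mathcal U$ containing $f_0$ we have $|f|\geq1/C$ and $\|D\ph^f_t\|\leq Ce^{\alpha t}$. Variation of constants then gives, for $f,f'\in\mathcal U$, $x,x'\in\Omega$ and $t\geq0$,
\begin{equation}\label{eq:var}
\|D^2\ph^f_t(x)\|\leq Ce^{2\alpha t},\qquad
|\ph^f_tx-\ph^{f'}_tx'|\leq Ce^{\alpha t}\bigl(|x-x'|+\|f-f'\|_0\bigr).
\end{equation}

\begin{definition}
Fix $K\geq1$ and a square $\Pi=[-\delta,\delta]^2$ in a section, with Euclidean coordinates $(u,v)$. A \emph{stable segment} of $f$ is a graph $\gamma(v)=(\chi(v),v)$, $|v|\leq\delta$, contained in $A_f$, with the following properties. The function $\chi$ is $1$-Lipschitz and $|\chi|\leq\delta/2$. There is a $K$-Lipschitz function $\tau$ with $\tau(0)=0$ such that, for all $t\geq0$ and all $v,v'$,
\begin{align}
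|\ph^f_{t+\tau(v)}\gamma(v)-\ph^f_{t+\tau(v')}\gamma(v')|&\leq Ke^{-ct/2}|v-v'|,\label{eq:s1}\\
\operatorname{dist}\bigl(D\ph^f_t(\gamma(v))\partial_u,\ \R f(\ph^f_t\gamma(v))\bigr)&\geq K^{-1}e^{-\alpha t}.\label{eq:s2}
\end{align}
\end{definition}

By Theorem~\ref{th:main}, $A_{f_0}$ contains an arc of some $W^s(z)$. Project it along the flow into a section, with the $v$-axis nearly tangent to it. Then (K2) gives \eqref{eq:s1}. Its tangent vectors $w$ satisfy $|D\ph_tw|\leq Ce^{-(c_\nu-\alpha/2)t}|w|$. Along the arc we also have $|\det D\ph_t|\geq C^{-1}e^{-(c_\nu+\alpha/2)t}$, since its orbits converge exponentially to that of $z$. Computing the volume spanned by the images of $f_0,w,\partial_u$ gives \eqref{eq:s2}. So $f_0$ has a stable segment, and $K$ can be kept fixed as $\delta\to0$.

Since $f_0$ is aperiodic, the least return time of the doubled square $2\Pi$ tends to infinity as $\delta\to0$. Fix $\delta$ such that $K\delta$ is small and this time exceeds a number $t_*$ that is large in terms of $K$, $c$ and the angle between $f_0$ and $\Pi$. Shrink $\mathcal U$ so that this remains true on $\mathcal U$. Let $\mathcal U'\ni f_0$ be a smaller concentric closed ball, and put
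\[
\mathcal H=\{f\in\mathcal U':f\text{ has a stable segment}\}.
\]
This set is closed, by the Arzel\`a--Ascoli theorem. All the data can be taken from fixed countable sets. Hence countably many sets $\mathcal H$ cover the aperiodic fields.

\begin{proposition}\label{p:thin}
Let $f\in\mathcal U$ and let $\eta>0$ be small.
\begin{itemize}
\item[(a)] Consider the points of $2\Pi$ that are within distance $\eta$ of $\ph^{f'}_t(\Omega)$ for some $t\geq\log(1/\eta)$ and some $f'\in\mathcal U$ with $\|f-f'\|_0\leq\eta$. They lie in a set of area at most $C\eta^\beta$.
\item[(b)] Let $\gamma,\gamma'$ be stable segments of $f,f'\in\mathcal U$ with $\|f-f'\|_0\leq\eta$, and let $I$ be an interval of heights. If $|\chi-\chi'|\leq\eta$ at one point of $I$, then $|\chi-\chi'|<\eta^{1-\kappa}$ on $I$. This uses \eqref{eq:s1} and \eqref{eq:s2} only over $I$, and only for orbit times within $1$ of $n=(2/c)\log(1/\eta)$.
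\end{itemize}
\end{proposition}
\begin{proof}
(a) The sets $\ph_1^{f'}(\Omega)$ stay away from $\partial\Omega$. By Gronwall's inequality, the backward $f$-orbit of such a point stays in $\Omega$ for the time $t_1=L^{-1}\log(1/\eta)-C$. So the point lies in $\ph^f_{t_1}(\Omega)$. This set has volume at most $C\eta^\beta$ by \eqref{eq:vol}. It is forward invariant, so it contains a flow box of fixed length over its intersection with $2\Pi$.

(b) Put $E=e^{\alpha n}$ and $\eta'=E^3\eta=\eta^{1-\kappa}$. If the claim fails, then at some height the points $p=\gamma(v)$ and $p'=\gamma'(v)$ satisfy $p'=p\pm\eta'\partial_u$. Write $\ph=\ph^f$. Applying \eqref{eq:s1} to both segments, and then \eqref{eq:var}, we get
\[
|\ph_tp-\ph_{t+b}p'|\leq CE\eta\qquad\text{for some }|t-n|\leq2K\delta,\ |b|\leq4K\delta .
\]
Also $|\ph_tp-\ph_tp'|\leq CE\eta'$. As $K\delta$ is small and $|f|\geq1/C$, it follows that $|b|\leq CE\eta'$. Taylor's formula and \eqref{eq:var} give
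\[
\ph_{t+b}p'-\ph_tp=\pm\eta'D\ph_t(p)\partial_u+bf(\ph_tp)+O(E^2\eta'^2).
\]
By \eqref{eq:s2}, $\eta'/E\leq C(E\eta+E^2\eta'^2)$, that is, $1\leq C(E^{-1}+\eta^{1-2\kappa})$. This is false for small $\eta$.
\end{proof}

\begin{theorem}\label{th:generic}
Let $\Omega\subset\R^3$ be a nonempty compact region with smooth boundary and connected complement, and let $2\leq r<\infty$ and $k\geq0$ be integers. Among the $C^r$ families $(f_\lambda)_{\lambda\in[0,1]^k}$ of fields that point strictly into $\Omega$ and satisfy \eqref{eq:D}, there is a residual set for which \emph{every} $f_\lambda$ has an equilibrium or a periodic orbit in $\Omega$.
\end{theorem}
\begin{proof}
The families that avoid a given $\mathcal H$ form an open set, so it suffices to show that they are dense. Start from a $C^\infty$ family. We perturb it at a small scale $\rho$, and constants below do not depend on $\rho$. Put
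\[
a=\rho^{2r+1},\qquad \eta=a^{8/\beta},\qquad N=(2/c)\log(1/\eta)+3 .
\]
The choice of $\alpha$ ensures that, for small $\rho$,
\begin{equation}\label{eq:scale}
\rho^{-2\kappa}Ne^{\alpha N}\leq\rho^{-\beta/4}.
\end{equation}
Divide $[0,1]^k$ into cubes of side comparable to $\rho^2$, and let $f_j$ be the field at the centre of cube $j$. Keep only the cubes for which $f_j$ lies in a fixed ball strictly between $\mathcal U'$ and $\mathcal U$. After a small perturbation, the fields over the other cubes still avoid $\mathcal U'$. The fields over the doubles of the kept cubes still lie in $\mathcal U$.

\emph{Step 1: reference segments.} For each $j$, consider all stable segments of all $f\in\mathcal U$ with $\|f-f_j\|_0\leq\rho^{3/2}$. Choose among them a maximal set of \emph{reference segments} whose mutual sup distances exceed $\rho$. By Proposition~\ref{p:thin}(b), two of them are at least $\rho^{1+2\kappa}$ apart at every height. By Proposition~\ref{p:thin}(a), there are at most $C\rho^{\beta-1-2\kappa}$ of them per cube, and so at most $C\rho^{-2k-2}$ in all.

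\emph{Step 2: squares that do not interact.} For a reference segment $\gamma$ and $|h|\leq\delta/2$, let $S(\gamma,h)$ be the square of half-side $4\rho$ centred at $\gamma(h)$. Say that a square $S$ \emph{hits} a square $S'$ if $\ph_t^{f_\lambda}(S)$ meets $S'$ for some $t\in[0,N]$ and some $\lambda$ in the doubles of both their cubes. We require $t>0$ when $S'$ is $S$ itself.

By \eqref{eq:var}, the crossings of $\Pi$ up to time $N$ by orbits from $S(\gamma,h)$ lie in at most $CN$ discs of radius $\rho_1=Ce^{\alpha N}\rho$. These discs can be chosen independently of $\lambda$ in the doubled cube.

By \eqref{eq:s1}, a crossing at time $t>0$ also lies within $\rho_1+CK\delta e^{-ct/2}$ of a return of $\gamma(0)$ to $2\Pi$ under the field of $\gamma$. The constant in the second term depends only on transversality. These returns do not depend on $h$, and they are at least $t_*$ apart in time. The heights $h$ for which $S(\gamma,h)$ hits itself therefore lie in a set of measure at most
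\[
CN\rho_1+CK\delta\sum_{i\geq1}e^{-cit_*/2}<\delta/2 .
\]
For each reference segment, choose $M$ heights independently and uniformly outside this set.

Given the choices for all other reference segments, each square of $\gamma$ is hit by one of their squares with probability at most
\[
CM\rho^{\beta-1-2\kappa}N\rho_1\leq\rho^{\beta/2},
\]
by \eqref{eq:scale}. All $M$ squares of $\gamma$ are hit with probability at most $\rho^{M\beta/2}$. Fix $M$ with $M\beta/2>2k+2$. For small $\rho$ there is then a choice in which every reference segment has a square that is not hit. Retain one such square for each. No retained square hits a retained square.

\emph{Step 3: random translations.} Fix $m$ with $m\beta/4>3k+3$. In a retained square $S(\gamma,h)$, take equally spaced heights $v_1,\dots,v_m$ in $I=[h-\rho,h+\rho]$. Take bump functions $\omega_i$ at scale $\rho$, with disjoint supports in the square, such that $\omega_i=1$ on the $\rho/(10m)$-neighbourhood of the segment $\{v=v_i,\ |u-\chi(h)|\leq2\rho\}$.

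Use flow box coordinates $(p,t)$ for $f_\lambda$ just before $\Pi$, in which $f_\lambda=\partial_t$. Add the field
\[
\zeta(\lambda)\,b(t)\sum_{i=1}^m\omega_i(p)\,s_i .
\]
Here $b$ is a fixed bump function of integral $1$, and $\zeta$ equals $1$ on the cube and is supported in its double. The vectors $s_i\in\R^2$ are independent and uniform in the disc of radius $a$. Do this for all retained squares. The supports are disjoint, so the perturbation has $C^0$ size $O(a)$ and $C^r$ size $O(a\rho^{-2r})=O(\rho)$.

Suppose that the perturbed field at some $\lambda$ in cube $j$ has a stable segment $\tilde\gamma$. It is within $\rho$ of a reference segment of that cube. So the points $\tilde\gamma(v_i)$ lie on the $m$ horizontal segments in the corresponding retained square. By Step 2, forward orbits from this square are unperturbed for the time $N-1$. Backward orbits undergo the translation and are then unperturbed up to the time $N-1$. Since $\tilde\gamma$ lies in the perturbed attractor,
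\begin{equation}\label{eq:back}
\tilde\gamma(v_i)-s_i\in\ph^{f_\lambda}_{N-1}(\Omega)\qquad(i=1,\dots,m).
\end{equation}

Divide the possible values of $(\lambda,\tilde\gamma(v_1))$ into at most $C\eta^{-k-1}$ cells, in each of which $f_\lambda$ and $\tilde\gamma(v_1)$ vary by at most $\eta$. For each cell that is realized by some choice of the translation vectors, fix one realization $(\lambda^*,\gamma^*)$. This choice is not random.

Consider any realization $(\lambda,\tilde\gamma)$ of the same cell. The forward orbits over $I$ are those of $f_\lambda$ and $f_{\lambda^*}$ for the time required in Proposition~\ref{p:thin}(b). Hence $|\tilde\gamma(v_i)-\gamma^*(v_i)|\leq\eta^{1/2}$. By \eqref{eq:back} and Proposition~\ref{p:thin}(a), each point $\gamma^*(v_i)-s_i$ then lies in a fixed set of area at most $C\eta^{\beta/2}$. So the cell is realized with probability at most
\[
(C\eta^{\beta/2}a^{-2})^m=(C\eta^{\beta/4})^m .
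\]
The sum over all cells and all retained squares is at most $C\rho^{-2k-2}\eta^{-k-1+m\beta/4}$. It tends to $0$ with $\rho$, because $\eta\leq\rho$. Thus some perturbation of $C^r$ size $O(\rho)$ avoids $\mathcal H$.
\end{proof}

For example, on a solid torus, a generic family of nowhere vanishing inward fields with negative divergence has a periodic orbit at every parameter value. Individual cycles may still disappear through saddle-node or blue sky bifurcations.

\section{Final Remarks}\label{sec:final}
On a trapping region of $\R^3$ with connected complement, contraction of volume on average forces an equilibrium or a periodic orbit, outside an explicitly described case that generic finite-parameter families avoid. No cross-section is needed. In contrast with \cite{JF}, the argument gives neither the location nor the stability of the orbit.

We have not decided whether alternative (iii) of Theorem~\ref{th:main} can occur without (i) or (ii). If it cannot, the word ``generic'' can be removed from Theorem~\ref{th:generic}. Our proof of Theorem~\ref{th:generic} also needs $r<\infty$, because $\alpha$ depends on $r$. In higher dimensions, Example~\ref{ex:2} shows that volume contraction is too weak, and the natural hypothesis to try is that $\mathcal E_1+\mathcal E_2$ is negative on average.

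\begin{thebibliography}{99}\small
\bibitem{Borg} G.~Borg, ``A condition for the existence of orbitally stable solutions of dynamical systems,'' \emph{Kungl. Tekn. H\"ogsk. Handl.}, no.~153, 1960.
\bibitem{MS} I.~R. Manchester and J.-J.~E. Slotine, ``Transverse contraction criteria for existence, stability, and robustness of a limit cycle,'' in \emph{Proc. 52nd IEEE CDC}, 2013, pp.~5909--5914.
\bibitem{GHK} P.~Giesl, S.~Hafstein, and C.~Kawan, ``Review on contraction analysis and computation of contraction metrics,'' \emph{J. Comput. Dyn.}, vol.~10, 2023.
\bibitem{JF} J.~Jerray and L.~Fribourg, ``Proving the convergence to limit cycles using periodically decreasing Jacobian matrix measures,'' arXiv:2304.01691, 2023.
\bibitem{WKM} C.~Wu, I.~Kanevskiy, and M.~Margaliot, ``$k$-contraction: Theory and applications,'' \emph{Automatica}, vol.~136, 2022.
\bibitem{MP} A.~Matveev and A.~Pogromsky, ``Contraction theory: Hausdorff--Riemann measures as set-based Lyapunov functions,'' arXiv:2603.02797, 2026.
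\bibitem{Fuller} F.~B. Fuller, ``Note on trajectories in a solid torus,'' \emph{Ann. of Math.}, vol.~56, pp.~438--439, 1952.
\bibitem{TS} D.~V. Turaev and L.~P. Shilnikov, ``Blue sky catastrophes,'' \emph{Dokl. Math.}, vol.~51, 1995.
\bibitem{Kup} K.~Kuperberg, ``A smooth counterexample to the Seifert conjecture,'' \emph{Ann. of Math.}, vol.~140, pp.~723--732, 1994.
\bibitem{GMPR} \'A.~Gonz\'alez-Prieto, E.~Miranda, D.~Peralta-Salas, and I.~Ramos, ``A smooth counterexample to the Hamiltonian Seifert conjecture in dimension four,'' arXiv:2612.39742, 2026.
\bibitem{Smith} R.~A. Smith, ``Existence of periodic orbits of autonomous ordinary differential equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~85, 1980.
\bibitem{ARH} A.~Arroyo and F.~Rodriguez Hertz, ``Homoclinic bifurcations and uniform hyperbolicity for three-dimensional flows,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~20, 2003.
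\bibitem{MMM} C.~McCord, K.~Mischaikow, and M.~Mrozek, ``Zeta functions, periodic trajectories, and the Conley index,'' \emph{J. Differential Equations}, vol.~121, 1995.
\bibitem{MSW} M.~Mrozek, R.~Srzednicki, and T.~Wanner, ``On detecting periodic orbits and Lorenz-like chaotic dynamics,'' arXiv:2612.02185, 2026.
\bibitem{CP} S.~Crovisier and E.~Pujals, ``Strongly dissipative surface diffeomorphisms,'' \emph{Comment. Math. Helv.}, vol.~93, 2018.
\bibitem{CPT} S.~Crovisier, E.~Pujals, and C.~Tresser, ``Mildly dissipative diffeomorphisms of the disk with zero entropy,'' \emph{Acta Math.}, vol.~232, 2024.
\bibitem{Katok} A.~Katok, ``Lyapunov exponents, entropy and periodic orbits for diffeomorphisms,'' \emph{Publ. Math. IH\'ES}, vol.~51, pp.~137--173, 1980.
\bibitem{LY} Z.~Lian and L.-S. Young, ``Lyapunov exponents, periodic orbits, and horseshoes for semiflows on Hilbert spaces,'' \emph{J. Amer. Math. Soc.}, vol.~25, pp.~637--665, 2012.
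\bibitem{Ruelle} D.~Ruelle, ``Ergodic theory of differentiable dynamical systems,'' \emph{Publ. Math. IH\'ES}, vol.~50, pp.~27--58, 1979.
\bibitem{BP} L.~Barreira and Ya.~Pesin, \emph{Nonuniform Hyperbolicity}. Cambridge University Press, 2007.
\bibitem{Schreiber} S.~J. Schreiber, ``On growth rates of subadditive functions for semiflows,'' \emph{J. Differential Equations}, vol.~148, pp.~334--350, 1998.
\end{thebibliography}
\end{document}
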